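\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\p}{\partial}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{A Lee--Yang theorem for entropic optimal transport in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Taylor expansion of entropic optimal transport in the inverse regularization parameter $\ep$, at $\ep=0$, for marginals on high dimensional cubes. We bound its radius of convergence from below, independently of the dimension and of the number of marginals. We assume that the marginals have no Lee--Yang zeros under small complex external fields, and that the cost has bounded partial derivatives on a suitable complex polydisc. This covers the quadratic cost between two determinantal measures, Markov chains with a Doeblin condition, or ferromagnetic Ising models in a positive field. For weighted quadratic costs on the discrete cube, the condition on one marginal is also necessary for a bound that is uniform in the other. Within half of our radius, the Sinkhorn algorithm needs logarithmically many iterations and, for polynomial costs of bounded degree, the optimal value can be approximated in quasi-polynomial time from moments or samples. Some restriction on $\ep$ is unavoidable: under the same hypotheses, phase transitions and NP-hardness occur at larger $\ep$.
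\end{abstract}

\section{Introduction}

Let $\mu^1,\mu^2$ be probability measures on $\mathbb R^d$ and let $c$ be a cost function. Entropic optimal transport is the problem
\[
P(\ep)=\min_{\ga\in\Pi(\mu^1,\mu^2)}\ \ep\int c\,d\ga+H_{\mu^1\otimes\mu^2}(\ga),
\]
where $\Pi(\mu^1,\mu^2)$ is the set of couplings and $H$ is the relative entropy. Its solution $\ga(\ep)$ starts from the product measure at $\ep=0$ and approaches optimal transport as $\ep\to\infty$. For discrete marginals, Hiew, Nenna and Pass \cite{HNP} characterized this curve by an ordinary differential equation (ODE), allowing several marginals and extra linear constraints. They computed $P''(0)$ from the ODE and proposed a Taylor expansion at $\ep=0$ to arbitrary order.

This raises the question of where that expansion converges. The answer matters most when $d$ is large. For marginals on $\{-1,1\}^d$ the ODE has about $2^{d+1}$ unknowns, whereas for the quadratic cost the $k$th Taylor coefficient, $k\ge2$, involves only moments of order at most $k$.

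Carlier, Pegon and Tamanini \cite{CPT} proved analyticity of the optimal cost in the regularization parameter by the implicit function theorem, and a first order expansion at the fully regularized limit appears in \cite{CT}. The general quantitative theory, both for the Sinkhorn algorithm \cite{FL,Car} and for estimation from samples \cite{RS}, has constants exponential in $\ep\operatorname{osc}c$. For the quadratic cost on a cube this quantity is of order $\ep d$, so those constants stay bounded only for $\ep=O(1/d)$. Better Sinkhorn rates are known under convexity-type assumptions on a density \cite{CDG,CDV}. On the negative side, unregularized transport is \#P-hard even from a product measure to a two point measure \cite{TSKN}.

We show that the radius of convergence is governed by the \emph{Lee--Yang zeros of the marginals}. Call $\mu$ an $r$-Lee--Yang measure if $\int\prod_j(1+f_j(x_j))\,d\mu\ne0$ for all complex functions with $\sup|f_j|<r$. For the quadratic cost and $r_i$-Lee--Yang marginals on $[-1,1]^d$, we prove that the potentials, the plan and the optimal cost are holomorphic for
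\[
|\ep|<2^{-13}\,r_1r_2,
\]
whatever the dimension. Theorem \ref{thm:main} is the general statement, for any number of marginals and for holomorphic costs with bounded partial derivatives. It requires no convexity and no underlying graph. The constant is small and we have not optimized it. Even so, the entropy of $\ga(\ep)$ in this range is typically of order $d$, so the plan is far from the product measure (Remark \ref{rem:far}).

The hypothesis is sharp in the following sense. Fix a marginal on $\{-1,1\}^d$ whose best Lee--Yang constant is $r$. Its worst radius of convergence, over weighted quadratic costs and $\frac12$-Lee--Yang second marginals, lies between $2^{-14}r$ and $\log\frac1{1-r}$ (Theorem \ref{thm:sharp}). The whole real axis cannot be reached under this hypothesis alone (Proposition \ref{prop:ising}). However, for the quadratic cost, any prescribed bounded interval is reached when the marginals are weak enough Gibbs perturbations of the uniform measure on $\{-1,1\}^d$ (Theorem \ref{thm:weak}). We also treat well conditioned linear constraints that the product measure satisfies (Proposition \ref{prop:constraints}). Martingale constraints are not covered.

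The expansion then becomes an algorithm. For polynomial costs of bounded degree, and within half of our radius, it gives the curve $P(\ep)$ to additive error $\delta$ in $D^{O(\log(D/\delta))}$ operations, where $D$ is the total dimension. The input can be either moments or samples (Theorem \ref{thm:algo}). For finite state Markov chains with a Doeblin condition, quadratic cost and small fixed $\ep$, the time is polynomial (Theorem \ref{thm:markov}). Entropic transport between stationary processes was studied by block approximation in \cite{OMN}.

Several ideas are borrowed from statistical mechanics and approximate counting. Truncating the logarithm of a zero-free partition function is Barvinok's method \cite{Bar}. The passage from zero-freeness to weak dependence appears in \cite{DS,AASV}. Lemma \ref{lem:contraction} removes variables one pair at a time, as do the contraction arguments of Asano \cite{Asa} and Lieb and Sokal \cite{LS}. Those arguments concern polynomials and their limits. The Sinkhorn iteration \emph{divides} by partition functions, which takes it out of that class. Our main step is a contraction principle for a class of functions that is closed under division, with no loss in its constants.

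Section 2 sets up the problem and gives examples of Lee--Yang marginals. Section 3 proves analyticity of the curve. Section 4 treats the derivatives of the optimal cost and the sharpness of our bounds, and Section 5 contains the algorithms.

\section{Optimal transport with Lee--Yang marginals}

\subsection{The basic problem}

Let $\mu^i$ be a probability measure on $X^i=[-1,1]^{d_i}$ for $i=1,\dots,n$, with $n\ge2$. Set $X=\prod_iX^i$, $\bmu=\otimes_i\mu^i$ and $D=\sum_id_i$. We write $x^i\in X^i$ for the blocks of $x\in X$ and $x_1,\dots,x_D$ for its scalar coordinates. For a bounded cost $c$ and real $\ep$, let $\ga(\ep)$ solve
\begin{equation}\label{eq:primal}
P(\ep)=\min_{\ga\in\Pi(\mu^1,\dots,\mu^n)}\ \ep\int_Xc\,d\ga+H_{\bmu}(\ga).
\end{equation}
This is the problem of \cite{HNP} with $\eta=1$.

Suppose that a coupling has the form $\ga=\exp(\sum_iu^i(x^i)-\ep c-a)\,\bmu$, with bounded $u^i$ and a constant $a$. The objective at any coupling $\ga'$ then equals $H_\ga(\ga')+\sum_i\int u^id\mu^i-a$. Hence $\ga$ is the unique minimizer, and
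\begin{equation}\label{eq:value}
P(\ep)=\sum_i\int u^i\,d\mu^i-a.
\end{equation}
The same argument works with extra constraints $\int q^l\,d\ga=0$, if a linear combination of the $q^l$ is added to the exponent.

Adding functions of single blocks to $c$ leaves $\ga(\ep)$ unchanged and alters $P$ by a linear function. We therefore represent the weighted quadratic cost $\frac12\sum_jw_j(x_j-y_j)^2$ by
\[
c_w(x,y)=-\sum_{j=1}^dw_jx_jy_j,\qquad w\in[0,1]^d.
\]

\subsection{The Lee--Yang condition}

Let $0<r\le1$. A complex measure $\mu$ of total mass one on $[-1,1]^d$ is \emph{$r$-Lee--Yang} if
\begin{equation}\label{eq:LY}
\int\prod_{j=1}^d\big(1+f_j(x_j)\big)\,d\mu(x)\ne0
\end{equation}
for all measurable $f_j:[-1,1]\to\C$ with $\sup|f_j|<r$. On $\{-1,1\}$ we can write
\begin{equation}\label{eq:field}
1+f(x)=Ae^{bx},\qquad A\ne0,\quad b=\tfrac12\log\frac{1+f(1)}{1+f(-1)},\quad |b|\le\log\frac1{1-\sup|f|}.
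\end{equation}
So on the discrete cube, \eqref{eq:LY} says that the Laplace transform has no zeros at small complex fields.

\begin{lemma}\label{lem:examples}
The following measures are $r$-Lee--Yang.
\begin{enumerate}
\item Every probability measure, with $r=1/d$, and every product probability measure, with $r=1$.
\item Every strongly Rayleigh measure on $\{0,1\}^d$, with $r=1/\sqrt2$. These are the probability measures whose generating polynomial has no zeros with all variables in the open upper half plane. They include determinantal measures with Hermitian kernels and random spanning trees \cite{BBL}.
\item Every Ising measure proportional to $\exp(\sum_{j<k}J_{jk}x_jx_k+\sum_jh_jx_j)$ on $\{-1,1\}^d$, where $J_{jk}\ge0$ and $h_j\ge h>0$, with $r=\tanh h$.
\item Every chain with initial law $\pi_1$ and transition kernels $K_j=(1-t_j)\pi_j+t_jQ_j$, with $r=\kappa^2/16$. Here the $\pi_j$ are probability measures, the $Q_j$ are Markov kernels, $0<\kappa<1$, and $t_j\in\C$ satisfies $|t_j|\le1-\kappa$.
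\end{enumerate}
\end{lemma}

With $t_j=1-\kappa$, the last case is the Doeblin condition $K_j(x,\cdot)\ge\kappa\pi_j$.

\begin{proof}
1. For $r=1/d$, each factor has argument of modulus less than $\pi/(2d)$, so the integrand has positive real part. For a product measure the integral factorizes.

2. Up to a non-zero factor, the integral is the generating polynomial $g$ at $z_j=(1+f_j(1))/(1+f_j(0))$, and $\re z_j>0$. By \cite[Theorem 4.5]{BBL}, the homogenization of $g$ also has no zeros with all variables in the upper half plane. Evaluating it at $(iz,i)$ gives $g(z)\neq0$.

3. The additional fields in \eqref{eq:field} have $\re b_j>-h$. The Lee--Yang theorem \cite{LY} states that a ferromagnetic partition function does not vanish when all fields have positive real part.

4. Put $\phi_d=1+f_d$ and $\phi_{j-1}=(1+f_{j-1})K_j\phi_j$, so that the integral is $\int\phi_1d\pi_1$. It suffices to show that each $\phi_j$ is a non-zero multiple of a function $1+e$ with $|e|\le\kappa/4$. For such an $e$,
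\[
K_j(1+e)=\Big(1+(1-t_j)\int e\,d\pi_j\Big)(1+\psi),\qquad
|\psi|\le\frac{(1-\kappa)\kappa/4}{1-\kappa/2}\le\frac\kappa4-\frac{\kappa^2}8 .
\]
Thus $|(1+f_{j-1})(1+\psi)-1|\le|\psi|+2r\le\kappa/4$, and the claim follows by induction.
\end{proof}

From now on $\mu^i$ is $r_i$-Lee--Yang. For a coordinate $j$ in block $i$, put $R_j=64/r_i$. Let $\Omega=\prod_i\Omega^i$ be the polydisc $\{x\in\C^D:|x_j|<R_j\}$. For $F$ holomorphic on $\Omega$, define
\begin{equation}\label{eq:norm}
\|F\|=\max_j\ R_j\sup_\Omega|\p_jF|.
\end{equation}
Note that $|F-F(0)|\le D\|F\|$ on $\Omega$, and $|F-F(0)|\le D\|F\|/64$ on $X$.

This seminorm can stay bounded for costs of size $D$. For example, $\|c_w\|\le2^{12}/(r_1r_2)$. More generally, let $c$ be a polynomial of degree $s$. If, for each $j$, the absolute values of the coefficients of the monomials containing $x_j$ sum to at most $L$, then $\|c\|\le sL(64/\min_ir_i)^s$.

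\section{Analyticity of the curve of solutions}

\subsection{Integration against complex weights}

Let $\D$ be the open unit disc. For $h$ holomorphic on $\D^{2m}$, in the variables $z_1,w_1,\dots,z_m,w_m$, set
\[
I[h]=\int h\big(\zeta_1/4,\bar\zeta_1/4,\dots,\zeta_m/4,\bar\zeta_m/4\big)\,d\zeta,
\]
where $d\zeta$ is the uniform probability measure on the torus $|\zeta_1|=\dots=|\zeta_m|=1$. The weight $e^F$ below may oscillate heavily. On holomorphic functions, it nevertheless obeys the same bound as a positive weight.

\begin{lemma}\label{lem:contraction}
Let $F$ be holomorphic on $\D^{2m}$, with all first partial derivatives bounded by $1$ in modulus. Then $I[e^F]\neq0$ and, for every bounded holomorphic $g$,
\[
\left|\frac{I[ge^F]}{I[e^F]}\right|\le\sup_{\D^{2m}}|g|.
\]
\end{lemma}

\begin{proof}
First let $m=1$. We may assume $F(0)=0$. Then $|F|\le\frac12$ on the circle of integration, so $I[e^F]$ is non-zero and lies in the sector $|\arg|\le\frac12$. Write $\langle g\rangle=I[ge^F]/I[e^F]$.

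We claim that $\re g>0$ on $\D^2$ implies $\re\langle g\rangle>0$. After subtracting an imaginary constant and dividing by a positive one, we may assume $g(0)=1$. The Schwarz lemma for $\lambda\mapsto g(\lambda\zeta,\lambda\bar\zeta)$ gives $|(g-1)/(g+1)|\le\frac14$ on the circle of integration. Hence $|\arg g|\le2\arctan\frac14<\frac12$ there. It follows that $I[ge^F]$ is non-zero and lies in the sector $|\arg|\le1$. So $|\arg\langle g\rangle|\le\frac32<\frac\pi2$, as claimed. Applying the claim to $M-e^{i\alpha}g$, for all real $\alpha$ and all $M>\sup|g|$, proves the case $m=1$.

For $m>1$, let $I_1$ and $\langle\cdot\rangle_1$ be these operations in the first pair of variables, with the others fixed anywhere in $\D^{2m-2}$. The holomorphic function $I_1[e^F]$ has no zeros, so it equals $e^{F_1}$ for a holomorphic $F_1$. For every remaining variable,
\[
\p F_1=\langle\p F\rangle_1,
\]
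and so $|\p F_1|\le1$ by the case $m=1$. Likewise $g_1=\langle g\rangle_1$ is holomorphic and bounded by $\sup|g|$. Since $I_1[ge^F]=g_1e^{F_1}$, the result follows by induction.
\end{proof}

Cauchy's formula transfers this bound to any product of Lee--Yang measures.

\begin{proposition}\label{prop:key}
If $\|F\|\le1$, then $\int e^Fd\bmu\ne0$ and, for every bounded holomorphic $g$ on $\Omega$,
\[
|\langle g\rangle_F|\le\sup_\Omega|g|,\qquad\text{where}\quad\langle g\rangle_F=\frac{\int ge^F\,d\bmu}{\int e^F\,d\bmu}.
\]
This also holds for a single block, and for complex measures $\mu^i$.
\end{proposition}

\begin{proof}
For an $r$-Lee--Yang measure $\mu$ and $z\in\D^d$, put
\[
Z_\mu(z)=\int\prod_j\big(1-rz_jx_j/4\big)^{-1}d\mu(x).
\]
The $j$th factor has the form $1+f_j$ with $|f_j|\le r/3$, and its derivative $\phi_j$ in $z_j$ satisfies $|\phi_j|\le4r/9$. For $|t|\le1$, apply \eqref{eq:LY} with $f_j+t\phi_j$ in place of $f_j$. This gives $Z_\mu+t\,\p_jZ_\mu\ne0$. Hence $Z_\mu\ne0$ and $|\p_j\log Z_\mu|\le1$ on $\D^d$.

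For $h$ holomorphic on $\Omega$ and $x\in X$, Cauchy's formula on the circles of radii $R_j/4>1$ reads
\[
h(x)=\int h\big((R_j\bar\zeta_j/4)_j\big)\prod_j\big(1-4\zeta_jx_j/R_j\big)^{-1}d\zeta.
\]
Since $4/R_j=r_i/16$ in block $i$, integrating in $x$ gives
\[
\int h\,d\bmu=I\Big[\prod_iZ_{\mu^i}(z^i)\cdot h\big((R_jw_j)_j\big)\Big].
\]
Now apply Lemma \ref{lem:contraction} to $\sum_i\log Z_{\mu^i}(z^i)+F((R_jw_j)_j)$.
\end{proof}

\subsection{A dimension-free radius of convergence}

One iteration of the Sinkhorn algorithm replaces $u^i$, for $i=1,\dots,n$ in turn, by
\begin{equation}\label{eq:sinkhorn}
S^iu(x^i)=\log\frac{J^i(0)}{J^i(x^i)},\qquad
J^i(x^i)=\int\exp\Big(\sum_{l\ne i}u^l(x^l)-\ep c(x)\Big)\,d\otimes_{l\ne i}\mu^l .
\end{equation}
We have fixed the additive constants by requiring $u^i(0)=0$. Let $u_k$ be the result of $k$ iterations, starting from $u_0=0$.

\begin{theorem}\label{thm:main}
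Let each $\mu^i$ be an $r_i$-Lee--Yang probability measure. Let $c$ be holomorphic on $\Omega$ and real on $X$, with $\|c\|\le M$. Set $\ep_0=1/(2M)$ and $\Delta=\{\ep\in\C:|\ep|<\ep_0\}$. Then there are holomorphic functions $u^i$ on $\Delta\times\Omega^i$ and $a$ on $\Delta$, with $u^i(\ep,0)=0$ and $\|u^i(\ep,\cdot)\|\le M|\ep|$, such that the following hold.
\begin{enumerate}
\item For real $\ep\in\Delta$ we have $\ga(\ep)=e^{U}\bmu$, where $U=\sum_iu^i-\ep c-a$. Moreover $|U|\le2D$ on $\Delta\times\Omega$.
\item $P$ extends holomorphically to $\Delta$, and $|P(\ep)-\ep c(0)|\le2D$ there.
\item The Sinkhorn iterates are well defined on $\Delta$, and $\|u_k^i(\ep,\cdot)-u^i(\ep,\cdot)\|\le(|\ep|/\ep_0)^{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $c(0)=0$. Let $\mathcal U$ be the set of tuples $(u^i)$, holomorphic on $\Delta\times\Omega^i$, with $u^i(\ep,0)=0$ and $\|u^i(\ep,\cdot)\|\le M|\ep|$.

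\emph{The updates preserve $\mathcal U$.} Fix $u\in\mathcal U$, $\ep\in\Delta$ and $x^i\in\Omega^i$. The $u^l$ depend on disjoint sets of variables. So the exponent in \eqref{eq:sinkhorn}, as a function of the other blocks, has seminorm at most $2M|\ep|\le1$. By Proposition \ref{prop:key}, $J^i$ has no zeros on $\Delta\times\Omega^i$. Thus $S^iu$ has a holomorphic branch vanishing at $x^i=0$. For $j$ in block $i$,
\begin{equation}\label{eq:grad}
\p_jS^iu=\ep\,\langle\p_jc\rangle,
\end{equation}
where the average is taken over the other blocks with the weight in \eqref{eq:sinkhorn}. The same proposition gives $\|S^iu\|\le M|\ep|$.

\emph{Convergence.} Suppose that $u,\tilde u\in\mathcal U$ agree modulo $\ep^k$. Then so do the averages in \eqref{eq:grad}, and hence $S^iu$ and $S^i\tilde u$ agree modulo $\ep^{k+1}$. All elements of $\mathcal U$ vanish at $\ep=0$. Consequently $u_l$ and $u_k$ agree modulo $\ep^{k+1}$ whenever $l\ge k$. The function $R_j\p_j(u_l^i-u_k^i)$ is bounded by $1$, so the Schwarz lemma in $\ep$ yields
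\[
\|u^i_l-u^i_k\|\le(|\ep|/\ep_0)^{k+1}.
\]
The iterates therefore converge locally uniformly to some $u\in\mathcal U$, which satisfies part 3. Moreover $S^iu$ and $u^i$ agree to every order in $\ep$, so they are equal.

\emph{Identification.} Put $F=\sum_iu^i-\ep c$. Then $\|F\|\le1$ and $|F|\le D$ on $\Omega$. By Proposition \ref{prop:key}, the function
\[
a(\ep)=\int_0^1\langle F\rangle_{tF}\,dt
\]
is a holomorphic logarithm of $\int e^Fd\bmu$, and $|a|\le D$. The equation $S^iu=u^i$ says that $e^{u^i}J^i$ does not depend on $x^i$. Hence
\begin{equation}\label{eq:schr}
\int e^{U}\,d\otimes_{l\ne i}\mu^l=1\qquad\text{for all }x^i\in\Omega^i.
\end{equation}
For real $\ep$, all these functions are real on $X$. So $e^U\bmu$ is a coupling, and it is the minimizer in \eqref{eq:primal}. Formula \eqref{eq:value} extends $P$ to $\Delta$. Its first term is bounded by $D/2$, by Proposition \ref{prop:key} with $F=0$.
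\end{proof}

For discrete marginals, these potentials are the solution of the ODE in \cite{HNP}, up to normalization. For real $|\ep|\le\ep_0/2$, part 3 shows that $k$ iterations give both $\log(d\ga/d\bmu)$ and $P$ to within $D2^{-k}$.

\begin{corollary}\label{cor:quad}
For two marginals on $[-1,1]^d$ and any cost $c_w$, Theorem \ref{thm:main} holds with $\ep_0=2^{-13}r_1r_2$.
\end{corollary}

\begin{remark}\label{rem:param}
Positivity of the $\mu^i$ and reality of $c$ were used only to identify $e^U\bmu$ as a minimizer. The construction and all the bounds remain valid for complex costs and complex Lee--Yang measures, with $P$ defined by \eqref{eq:value}. Suppose that these data depend polynomially on parameters in a polydisc, with $r_i$ and $M$ fixed. Then the iterates are jointly holomorphic and converge locally uniformly, so $u$, $a$ and $P$ are holomorphic in the parameters too.
\end{remark}

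\subsection{Extra linear constraints}

Let $q^1,\dots,q^K$ be holomorphic on $\Omega$ and real on $X$, with $\int q^ld\bmu=0$. Suppose they are scaled so that
\[
\sup_\Omega|q^l|\le1,\qquad\Big\|\sum_lp_lq^l\Big\|\le|p|_\infty\quad\text{for all }p\in\C^K.
\]
Let $\Gamma$ be the Gram matrix in $L^2(\bmu)$ of the functions $\bar q^l=q^l-\sum_i\mathbb E_{\bmu}[q^l\mid x^i]$. It is the Hessian in the ODE of \cite{HNP} at $\ep=0$, after the potentials have been eliminated.

\begin{proposition}\label{prop:constraints}
In the setting of Theorem \ref{thm:main}, suppose that $\Gamma$ is invertible and $\|\Gamma^{-1}\|_{\ell^\infty\to\ell^\infty}\le\Lambda$, where $\Lambda\ge1$. Add the constraints $\int q^ld\ga=0$ to \eqref{eq:primal}. Then the optimal value and the logarithm of the density of the minimizer extend holomorphically to $|\ep|<2^{-15}/(M\Lambda^2)$.
\end{proposition}

\begin{proof}
For $M|\ep|<\frac18$ and $|p|_\infty<\frac18$, the cost $\ep c-\sum_lp_lq^l$ has seminorm at most $\frac14$. Let $\ga_{\ep,p}$ be the complex solution for this cost, at inverse regularization $1$, given by Remark \ref{rem:param}. Put $G(\ep,p)=(\int q^ld\ga_{\ep,p})_l$.

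The map $G$ is holomorphic, $G(0,0)=0$, and $|G|_\infty\le1$ by Proposition \ref{prop:key}. Differentiating \eqref{eq:schr} gives $\p U/\p p_l=\bar q^l$ at the origin, so $D_pG(0,0)=\Gamma$. By the Schwarz lemma,
\[
|G(\ep,p)-G(0,p)|_\infty\le16M|\ep|,\qquad|G(0,p)-\Gamma p|_\infty\le128|p|_\infty^2.
\]
Let $b=2^{-9}/\Lambda$. For $\ep$ in the stated disc, the map $p\mapsto p-\Gamma^{-1}G(\ep,p)$ sends $\{|p|_\infty<b\}$ into $\{|p|_\infty\le b/2\}$. The iterates of a holomorphic map that sends a bounded domain strictly inside itself converge to a unique fixed point \cite{EH}. Starting from $p=0$, they are bounded, holomorphic in $\ep$, and real for real $\ep$. The same then holds for their limit $p(\ep)$. For real $\ep$, the coupling $\ga_{\ep,p(\ep)}$ satisfies the constraints, so it is optimal, with value \eqref{eq:value}.
\end{proof}

\subsection{Weakly dependent marginals and large $\ep$}

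Let $\sigma$ be the uniform measure on $\{-1,1\}^d$ and take $c=-x\cdot y$. With $\theta=\tanh\ep$, the kernel $e^{-\ep c}$ is proportional to that of the operator
\[
T_\theta f(x)=\int f(y)\prod_j(1+\theta x_jy_j)\,d\sigma(y).
\]
Fix $0<\lambda<1$. In this subsection only, $\Omega\subset\C^d$ and \eqref{eq:norm} refer to the radii $R_j=R=40/\sqrt\lambda$. We extend $T_\theta f$ to $\Omega$ as a perturbation of a dilation. In one variable, set
\[
\tilde T_\theta f(x)=f(\theta x)+E_xf,\qquad E_xf=\frac12\sum_{y=\pm1}\big[(1+\theta xy)f(y)-(1+xy)f(\theta y)\big].
\]
In $d$ variables, apply this operator to each variable in turn. Then $\tilde T_\theta f=T_\theta f$ on $\{-1,1\}^d$, and $\tilde T_0f$ is the constant $\int f\,d\sigma$.

\begin{lemma}\label{lem:noise}
If $|\theta|<1-\lambda$ and $\|v\|\le1$, then $\tilde T_\theta e^v$ has no zeros on $\Omega$ and $\|\log\tilde T_\theta e^v\|\le1-\lambda/2$. Moreover $|\tilde T_\theta(ge^v)|\le\sup_\Omega|g|\cdot|\tilde T_\theta e^v|$ for bounded holomorphic $g$.
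\end{lemma}

\begin{proof}
First let $d=1$. The functional $E_x$ annihilates $1$ and $y$. It sends $y^k$ to $1-\theta^k$ for even $k$, and to $x(\theta-\theta^k)$ for odd $k$. If $|f|\le A$ on $|y|\le R/2$, Cauchy's estimates therefore give
\[
|E_xf|,\ R|\p_xE_xf|\le\frac{24A}{R^2-4}\le\frac{A\lambda}{64}\qquad(|x|<R).
\]
Fix $x$ and subtract a constant from $v$ so that $v(\theta x)=0$. Then $|e^v|\le e^{3/2}<5$ on $|y|\le R/2$. Thus $|\tilde T_\theta e^v(x)-1|\le\lambda/12$, and
\[
R\,|\p_x\log\tilde T_\theta e^v(x)|\le\frac{1-\lambda+\lambda/12}{1-\lambda/12}\le1-\frac\lambda2.
\]
Next suppose that $\re g>0$ and $g(\theta x)=1$. The Schwarz--Pick lemma gives $|g-1|\le6/\lambda$ on $|y|\le R/2$. Hence
\[
\left|\frac{\tilde T_\theta(ge^v)(x)}{\tilde T_\theta e^v(x)}-1\right|=\frac{|E_x((g-1)e^v)|}{|\tilde T_\theta e^v(x)|}\le\frac{30/64}{11/12}<1.
\]
So this average preserves positivity of the real part, which gives the last assertion as in Lemma \ref{lem:contraction}.

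For general $d$, treat the variables one at a time, as in that lemma. Step $j$ reduces the bound on $R\p_j$ of the logarithm to $1-\lambda/2$. It replaces the other partial derivatives by averages, so their bounds do not increase.
\end{proof}

\begin{theorem}\label{thm:weak}
For $i=1,2$, let $\mu^i=e^{H^i}\sigma$ be probability measures, with $H^i$ holomorphic on $\Omega$, real on $[-1,1]^d$, and $\|H^i\|\le\lambda/2$. For the cost $-x\cdot y$, the function $P(\ep)+d\log\cosh\ep$ is holomorphic in $\theta=\tanh\ep$ on $|\theta|<1-\lambda$, and is bounded there by $2d$.
\end{theorem}

\begin{proof}
Consider pairs $(v^1,v^2)$, holomorphic in $(\theta,x)$, with $v^i(\theta,0)=0$ and $\|v^i\|\le1$. Replace $v^1$ by $H^1-\log\tilde T_\theta e^{v^2}$ minus its value at $0$, and then update $v^2$ in the same way. By Lemma \ref{lem:noise} this preserves the class. Since $\tilde T_0f$ is constant, each update gains one order of agreement in $\theta$. As in Theorem \ref{thm:main}, the iterates converge to a fixed point, which is real for real arguments.

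Put $a=\log\tilde T_\theta e^{v^2}(0)-H^1(0)$. For real $\theta$, the measure $e^{v^1(x)+v^2(y)-a}\prod_j(1+\theta x_jy_j)\,\sigma\otimes\sigma$ is a coupling of $\mu^1$ and $\mu^2$. By \eqref{eq:value},
\[
P(\ep)+d\log\cosh\ep=\sum_i\int(v^i-H^i)\,d\mu^i-a.
\]
On $[-1,1]^d$, both $|v^i|$ and $|H^i|$ are at most $d/40$; here we use that $H^i$ vanishes somewhere on this cube. Finally, differentiating $\log\tilde T_\theta e^{tv^2}(0)$ in $t\in[0,1]$ and using Lemma \ref{lem:noise} gives $|\log\tilde T_\theta e^{v^2}(0)|\le d$.
\end{proof}

For instance, the theorem applies to any two zero field Ising models with $\max_j\sum_k|J_{jk}|\le\lambda^2/3200$.

\section{Derivatives of the optimal cost}

In the setting of Theorem \ref{thm:main}, Cauchy's estimates give
\begin{equation}\label{eq:coef}
\frac{|P^{(k)}(0)|}{k!}\le2D\,\ep_0^{-k}\qquad(k\ge2).
\end{equation}
Each of these derivatives is thus at most linear in the dimension.

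\begin{remark}\label{rem:far}
For $c=-x\cdot y$, the formula of \cite{HNP} reads $P''(0)=-\operatorname{tr}(\Sigma^1\Sigma^2)$, where $\Sigma^i$ is the covariance matrix of $\mu^i$. For real $|\ep|\le\ep_0/2$, \eqref{eq:coef} gives
\[
H_{\bmu}(\ga(\ep))=P(\ep)-\ep P'(\ep)=\tfrac12\ep^2\operatorname{tr}(\Sigma^1\Sigma^2)+O\big(d\,|\ep/\ep_0|^3\big).
\]
If the trace is of order $d$, then so is the entropy at any sufficiently small fixed $\ep\ne0$.
\end{remark}

\subsection{Necessity of the Lee--Yang condition}

For a probability measure $\mu$ on $\{-1,1\}^d$, let $r(\mu)$ be the largest $r\le1$ for which it is $r$-Lee--Yang. Let $\rho(\mu)$ be the infimum of the radius of convergence of $P$ at $0$, over all costs $c_w$ and all $\frac12$-Lee--Yang second marginals on $\{-1,1\}^d$.

\begin{theorem}\label{thm:sharp}
For every $d$ and every probability measure $\mu$ on $\{-1,1\}^d$,
\[
2^{-14}\,r(\mu)\le\rho(\mu)\le\log\frac1{1-r(\mu)}.
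\]
\end{theorem}

\begin{proof}
The lower bound is Corollary \ref{cor:quad}. For the upper bound, fix a finite $0<\rho\le\rho(\mu)$ and let $\mathcal L(h)=\int e^{h\cdot x}d\mu$.

We first show that $\mathcal L(2\ep h)\ne0$ for real $h\in[-1,1]^d$ and complex $|\ep|<\rho$. Write $h_j=w_jy_j$ with $w_j\in[0,1]$ and $y_j=\pm1$. Put $S(x)=h\cdot x$ and $L(\ep)=\mathcal L(2\ep h)$. The measure $\nu_\tau=(1-\tau)\delta_{-y}+\tau\delta_y$ is $\frac12$-Lee--Yang as soon as $3^d\tau<1-\tau$. Let $P_\tau$ be the optimal cost for $(\mu,\nu_\tau,c_w)$. For real $\ep$, the optimal plan sends $x$ to $y$ with probability $\tau\phi(x)$, where
\begin{equation}\label{eq:twopoint}
\phi=\frac{be^{2\ep S}}{1+\tau be^{2\ep S}},\qquad b>0,\qquad\int\phi\,d\mu=1.
\end{equation}
Since $P_\tau'=\int c_w\,d\ga$, we have
\begin{equation}\label{eq:G}
\frac1\tau\Big(\int S\,d\mu-P_\tau'(\ep)\Big)=2\int S\phi\,d\mu.
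\end{equation}
By the choice of $\rho$, the left side extends holomorphically to $|\ep|<\rho$.

Take a circle $C$, centered at $0$ and of radius less than $\rho$, on which $L\ne0$. Its union with its real diameter is compact and connected, and contains no zero of $L$. At $\tau=0$, the equation in \eqref{eq:twopoint} is $bL(\ep)=1$. For small $\tau$, the implicit function theorem therefore gives a unique solution $b$ close to $1/L$ on a fixed connected neighborhood of this union. This solution is holomorphic, positive for real $\ep$, and tends uniformly to $1/L$ as $\tau\to0$. By the identity theorem, \eqref{eq:G} holds on $C$.

The left side of \eqref{eq:G} has integral zero over $C$, and the right side tends uniformly to $L'/L$. By the argument principle, $L$ has no zeros inside $C$. Hence it has none in $|\ep|<\rho$.

We now pass to complex directions. Near $0$, expand $\log\mathcal L=\sum_{k\ge1}\Lambda_k$ in homogeneous polynomials. For $h\in[-1,1]^d$, the function $\zeta\mapsto\log\mathcal L(\zeta h)$ is holomorphic on $|\zeta|<2\rho$. It vanishes at $0$ and has real part at most $2\rho d$. Carath\'eodory's inequality gives $|\Lambda_k(h)|\le4\rho d\,(2\rho)^{-k}$.

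If $h\in\C^d$ and $|h|_\infty\le1$, then $\re(e^{-it}h)\in[-1,1]^d$ for real $t$. The coefficient of $e^{-ikt}$ in $\Lambda_k(\re(e^{-it}h))$ is $2^{-k}\Lambda_k(h)$, so $|\Lambda_k(h)|\le4\rho d\,\rho^{-k}$. The series thus converges on $|h|_\infty<\rho$, and $\mathcal L$, being its exponential, has no zeros there. By \eqref{eq:field}, $r(\mu)\ge1-e^{-\rho}$.
\end{proof}

\subsection{A phase transition along the curve}

\begin{proposition}\label{prop:ising}
Take the cost $-x\cdot y$. There are sequences of $2^{-15}$-Lee--Yang marginals on $\{-1,1\}^d$ for which $P(\ep)/d$ converges to a function that is not analytic at $\ep=\frac12\log(1+\sqrt2)$. There are also a constant $\ep$ and a family of such marginals, specified by cubic graphs, for which approximating $P(\ep)$ to within $1$ is NP-hard.
\end{proposition}

\begin{proof}
Let $(V,E)$ be a graph of maximum degree at most $4$, and let $s$ be uniform on $\{-1,1\}^V$. Let $\mu$ be the law of $(s_as_b)_{ab\in E}$. Apply Proposition \ref{prop:key} to the law of $s$, for which $r=1$. It shows that $\mathbb E\exp(\sum h_{ab}s_as_b)\ne0$ when $|h|_\infty\le2^{-14}$. By \eqref{eq:field}, $\mu$ is $2^{-15}$-Lee--Yang, and so is its reflection through the origin.

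The measure $\mu$ is uniform on a subgroup of $\{-1,1\}^E$. So if the second marginal is $\mu$ or its reflection, the potentials are constant on the supports, and
\[
P(\ep)=-\log\mathbb E\exp\Big(\pm\ep\sum_{ab\in E}s_as_b\Big).
\]
With the plus sign and growing boxes in $\mathbb Z^2$, the first claim is Onsager's theorem on the Ising free energy \cite{Ons}. With the minus sign, $-P(\ep)$ is within $|V|\log2$ of $\ep(2m-|E|)$, where $m\ge|E|/2$ is the size of a maximum cut. On cubic graphs, an approximation of $P(\ep)$ thus gives $m$ with relative error $O(1/\ep)$. This is NP-hard for a sufficiently small constant error \cite{AK}.
\end{proof}

\section{Computing the curve in high dimension}

We count operations on real numbers, including exponentials and logarithms.

\subsection{Moments and samples}

\begin{theorem}\label{thm:algo}
In the setting of Theorem \ref{thm:main}, let $c$ be a polynomial of degree $s\ge1$. Let $0<\delta<1$ and $k=\lceil\log_2(4D/\delta)\rceil$.
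\begin{enumerate}
\item The Taylor polynomials of degree $k$ in $\ep$ of $P$ and $U$ have error at most $\delta/2$, uniformly for $|\ep|\le\ep_0/2$ and $x\in X$. They can be computed in $D^{O(sk)}$ operations from the moments of the $\mu^i$ of order at most $sk$.
\item Perform the same computation with the empirical moments of $D^{O(sk)}$ independent samples from each marginal. With probability at least $0.9$, the result is within $\delta$ of $P$, uniformly for $|\ep|\le\ep_0/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Theorem \ref{thm:main} and Cauchy's estimates, the truncation error is at most $2D\,2^{-k}\le\delta/2$. Work modulo $\ep^{k+1}$ with sums $\sum_{m\le k}\ep^mp_m(x)$, where $\deg p_m\le sm$. These form an algebra of dimension at most $(k+1)(D+1)^{sk}$, which contains $\ep c$. The exponentials and logarithms in \eqref{eq:sinkhorn} are finite series in this algebra, and integration over a block replaces monomials by moments. After $k$ iterations we have $u$ modulo $\ep^{k+1}$, and hence also $a$, $U$ and $P$.

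2. Let $\hat\mu^i$ be the empirical measures, and let $\tau$ be the largest error in a moment of order at most $sk$. By Lemma \ref{lem:examples}, every $\mu_t^i=(1-t)\mu^i+t\hat\mu^i$ with $t\in[0,1]$ is $(1/D)$-Lee--Yang. Replacing the radii $R_j$ by $64D$ multiplies $\|c\|$ by at most $D^s$, because $c$ has degree $s$. So Theorem \ref{thm:main} applies to the $\mu_t^i$ on $|\ep|<D^{-s}\ep_0$.

By Cauchy's estimates, the coefficient of $\ep^mx^\alpha$ in $\sum_iu^i_t$ has modulus at most $\frac D2(D^s/\ep_0)^m(64D)^{-|\alpha|}$. It vanishes unless $|\alpha|\le sm$. The sum of these bounds over $\alpha$ is at most $D(D^s/\ep_0)^m$.

By part 1, all Taylor coefficients are polynomials in $t$. Differentiating \eqref{eq:value} and using \eqref{eq:schr} gives, coefficient by coefficient,
\[
\frac{d}{dt}P_t=\sum_i\int u_t^i\,d(\hat\mu^i-\mu^i).
\]
The Taylor polynomials of $P_0$ and $P_1$ therefore differ by at most $D^{sk+1}\tau$ on $|\ep|\le\ep_0/2$. By Hoeffding's inequality and a union bound over the monomials, $D^{O(sk)}$ samples make this at most $\delta/2$ with probability at least $0.9$.
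\end{proof}

\subsection{Markov chains}

\begin{theorem}\label{thm:markov}
Let $\mu^1,\mu^2$ be the laws of Markov chains of length $d$ on a set of $q\ge2$ points of $[-1,1]$. Suppose that their transition kernels satisfy $K^i_j(x,\cdot)\ge\kappa\pi^i_j$ for probability measures $\pi^i_j$ and some $0<\kappa<1$. For the quadratic cost, real $|\ep|\le2^{-26}\kappa^4$ and $0<\delta<1$, one can compute $P(\ep)$ to within $\delta$ in $(2d/\delta)^{O(\kappa^{-1}\log q)}$ operations.
\end{theorem}

\begin{proof}
Write $K_j^i=(1-t_j)\pi^i_j+t_jQ^i_j$ with $t_j=1-\kappa$, and let $\pi_1^i$ be the initial law. For an interval $A=[a,b]$ of indices, let $P_A$ be the optimal value for the cost $-\sum_{j\in A}x_jy_j$ between the two chains started from $\pi^i_a$. Set $P_\emptyset=0$ and
\[
\Phi_{[a,b]}=P_{[a,b]}-P_{[a+1,b]}-P_{[a,b-1]}+P_{[a+1,b-1]}.
\]
Then $P=\sum_A\Phi_A$, where the sum runs over all intervals in $[1,d]$.

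Now let the $t_j$ range over $|t_j|<1-\kappa/2$. By Lemma \ref{lem:examples}, the chains are $(\kappa^2/64)$-Lee--Yang. Corollary \ref{cor:quad} and Remark \ref{rem:param} apply with $\ep_0=2^{-25}\kappa^4$. So $\Phi_A$ is holomorphic in $t$ and bounded by $16d$.

If $t_j=0$ for some $a<j\le b$, both chains split into independent parts at $j$, and the optimal values add. For $t$ with non-negative entries this follows from \eqref{eq:value}, and it extends to complex $t$ by the identity theorem. Hence $\Phi_{[a,b]}$ vanishes on each of these $b-a$ hyperplanes. The Schwarz lemma gives, at $t_j=1-\kappa$,
\[
|\Phi_{[a,b]}|\le16d\Big(\frac{1-\kappa}{1-\kappa/2}\Big)^{b-a}\le16d\,e^{-\kappa(b-a)/2}.
\]
Intervals with more than $\ell=\lceil2\kappa^{-1}\log(32d^3/\delta)\rceil$ points therefore contribute at most $\delta/2$ in total. Each remaining $P_A$ is a problem of size at most $q^\ell\times q^\ell$. By Theorem \ref{thm:main}, $O(\log(2d/\delta))$ Sinkhorn iterations compute it to within $\delta/(8d^2)$.
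\end{proof}

The example in Proposition \ref{prop:ising} is not a Markov chain. We do not know whether Theorem \ref{thm:markov} holds for every fixed $\ep$, with an exponent depending on $\ep$.

\end{document}
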